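\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\hr}{H\"usler--Reiss}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\mathbb{E}_\beta}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\tp}{^\top}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\loss}{\mathfrak{o}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Gmax}{\Gamma_{\max}}
\newcommand{\nf}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\no}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
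\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{H\"usler--Reiss Pareto Models in High Dimensions:\\ Near-Efficient Estimation Without Normalization Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihoods for multivariate threshold exceedances contain normalization constants that are hard to compute. Score matching avoids these constants, but it has been unclear how much efficiency must be given up in return. We show that for independent data from a high-dimensional \hr\ Pareto model, almost none needs to be. We replace the log-normalization constant by an explicit, data-dependent, linear function of the variogram. The resulting loss extends to a strictly convex function of the natural parameters. Consider any $\ell_p$-norm, including the sup-norm, and any smooth $d$-variate model with standardized margins and $D\geq\log^6d$ parameters. The asymptotic Kullback--Leibler risk of our estimator then exceeds that of maximum likelihood by a factor of at most $1+O(D^{-1/3}\log^2d)$, uniformly over the variogram, the model, and the norm. In contrast, there are path graphs on which score matching is arbitrarily inefficient for all regular coordinate-wise weights. We also give finite-sample guarantees for affine and for sparse models, at sample sizes that depend on the largest variogram entry.
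\end{abstract}

\section{Introduction}

The \hr\ model \citep{HR89} is the standard model for extremes in many dimensions. Its exponent measure has an explicit density $\lambda_\Gamma$, indexed by a variogram matrix $\Gamma\in\R^{d\times d}$. But the negative log-likelihood of an exceedance $x$ is
\[
-\log\lambda_\Gamma[x]+\log Z[\Gamma]\qquad\text{with}\qquad Z[\Gamma]:=\int_{\|x\|>1}\lambda_\Gamma[x]\,\mathrm{d}x\,.
\]
For the sup-norm, $Z[\Gamma]$ is a sum of $d$ normal probabilities in $d-1$ dimensions, and it has to be approximated anew at each step of an optimization.

\citet{FD18} and \citet{LO23} remove the constant by score matching \citep{Hyv05}. Lederer and Oesting also separate the linear from the quadratic part of the log-density, which makes their objective convex and lets them fit thousands of parameters. Their minimizer need not be a valid model, and their high-dimensional theory assumes a restricted-eigenvalue condition. They close by asking whether other weight functions would improve efficiency. Behind this lies a more basic question: \emph{how much statistical efficiency does it cost to avoid the normalization constant?}

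This paper shows that the cost vanishes as the number of parameters grows. For the $\ell_p$-norm with $p<\infty$, we propose the loss
\begin{equation}\label{eq:intro}
-\log\lambda_\Gamma[x]+\frac{p-1}{4}\sum_{i,j=1}^d\Gamma_{ij}\,\frac{x_i^p\,x_j^p}{\|x\|_p^{2p}}\,.
\end{equation}
The sup-norm is reduced to a finite exponent by a mild reweighting. The construction also covers norms of aggregated data, such as the largest of several catchment totals. For independent, uncensored data from the Pareto model itself, we prove the following.

(i)~The loss is strictly proper, and it extends to a strictly convex function of the separated parameters whose domain contains only valid models (Theorem~\ref{thm:loss}).

(ii)~In every smooth model with standardized margins and $D\geq\log^6d$ parameters, the asymptotic Kullback--Leibler risk is within a factor $1+O(D^{-1/3}\log^2d)$ of that of maximum likelihood (Theorem~\ref{thm:eff} and Corollary~\ref{cor:eff}). This is our main result. It holds for all $\ell_p$-norms, and it needs no assumption on sparsity, on eigenvalues, or on the strength of dependence.

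(iii)~No choice of regular coordinate-wise weights gives score matching such a guarantee, even if the weights are tuned to the true parameter (Proposition~\ref{prop:sm}).

(iv)~In affine models, a conditional Kullback--Leibler risk obeys a finite-sample bound with leading term $D/(2n)$ (Theorem~\ref{thm:finite}). For sparse models, an $\ell_1$-regularized version satisfies an oracle inequality without a restricted-eigenvalue condition (Theorem~\ref{thm:sparse}). The sample sizes in these two results depend on $\max_{ij}\Gamma_{ij}$.

Two observations explain the main result. First, the heat equation turns the gradient of $\log Z[\Gamma]$ into the mean of an explicit matrix that records which coordinates are large together. The data can, therefore, estimate this gradient. Second, coordinates with $\Gamma_{ij}\gg\log d$ are hardly ever large together. This keeps the \emph{total} variance of the estimated gradient polylogarithmic in $d$, whatever the variogram and the number of parameters.

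\paragraph*{Outline}
Section~\ref{sec:method} constructs the loss and the estimators. Section~\ref{sec:theory} states the statistical guarantees, and Section~\ref{sec:disc} discusses their scope. Auxiliary results and all proofs are in the appendices.

\paragraph*{Further related literature}
For $p=1$, the constant does not depend on $\Gamma$ \citep{CT91}, and \eqref{eq:intro} is the spectral likelihood of \citet{EMKS15}. \citet{ZSB25} apply that likelihood to other norms by raising the threshold; for the sup-norm, this keeps one in $Z[\Gamma]$ observations, and $Z[\Gamma]$ can be close to $d$. The constant can also be approximated by quasi-Monte Carlo integration \citep{FD18}. The exponential-family structure and the asymptotics of maximum likelihood are due to \citet{HD19}. Graphical models are usually fitted through the empirical variogram and a Gaussian surrogate likelihood \citep{ELV21,REZ23,WZ23,HES25}. That line of work covers the domain of attraction, which we do not, but we know of no efficiency guarantee for it.

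For general unnormalized models, \citet{KHR23} bound the inefficiency of score matching through Poincar\'e constants, and \citet{NY26} reduce its variance with additional Stein equations. Poincar\'e constants give no uniform bound here, because the angular laws split into distant modes under weak dependence. The Gaussian differentiation formula behind our loss goes back to \citet{Pri58} and is common in variational inference \citep{OA09}. A covariance-weighted score divergence that leads to a similar quadratic matrix equation is used by \citet{Cai24} to approximate a given density.

\paragraph*{Notation}
Logarithms and exponentials of vectors act entry-wise, $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_d$ is the standard basis of $\R^d$, $d\geq2$. We set $\cH:=\{z\in\R^d:\ones\tp z=0\}$. Symmetric matrices with zero row sums are regarded as operators on $\cH$. Their inverses, square roots, and determinants, as well as the identity $I$, are taken on $\cH$. The letter $C$ denotes numerical constants.

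\section{Method}\label{sec:method}

\subsection{The \hr\ Pareto Model}\label{sec:model}

Fix $p\in[1,\infty]$ and a matrix $W\in[0,\infty)^{N\times d}$ without zero rows or columns. Exceedances are defined through $\rho_p[x]:=\|Wx\|_p$. The identity matrix $W$ gives the $\ell_p$-norms. The parameter space is the convex set
\[
\cP:=\bigl\{\theta=(\mu,\Theta):\ \ones\tp\mu=-1,\ \Theta=\Theta\tp,\ \Theta\ones=0,\ \Theta\text{ positive definite on }\cH\bigr\}\,,
\]
where the first constraint sets the tail index to one. We write $\Sigma:=\Theta^{-1}$, $\Gamma_{ij}:=(e_i-e_j)\tp\Sigma(e_i-e_j)$, and $\Gmax:=\max_{ij}\Gamma_{ij}$. With $y:=\log x$, let
\[
\mathfrak h_\theta[x]:=\Bigl(\prod\nolimits_jx_j^{-1}\Bigr)\exp\bigl[\mu\tp y-\tfrac12y\tp\Theta y\bigr]\,,\qquad x\in(0,\infty)^d\,.
\]
The Pareto law $P_\theta$ has a density proportional to $\mathfrak h_\theta$ on $\{\rho_p[x]>1\}$.

Write $y=z+t\ones$ with $z\in\cH$. Then $\mathfrak h_\theta[x]\,\mathrm dx=\sqrt d\,e^{-t}\exp[\mu\tp z-z\tp\Theta z/2]\,\mathrm dt\,\mathrm dz$. Hence, under $P_\theta$, the radius $\rho_p[x]$ is standard Pareto and independent of $z$, and
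\begin{equation}\label{eq:angular}
z\ \text{ has a density proportional to }\ \rho_p[e^z]\exp\bigl[\mu\tp z-\tfrac12z\tp\Theta z\bigr]\,.
\end{equation}
Similarly, let $Q_{\theta,j}$ be the normalized restriction of $\mathfrak h_\theta$ to $\{x_j>1\}$. Under $Q_{\theta,j}$, the coordinate $x_j$ is standard Pareto and independent of $z\sim\mathcal N[\Sigma(\mu+e_j),\Sigma]$. Moreover,
\begin{equation}\label{eq:mass}
\int_{x_j>1}\mathfrak h_\theta[x]\,\mathrm dx=\frac{\sqrt d\,(2\pi)^{(d-1)/2}}{\sqrt{\det\Theta}}\,e^{q_j[\theta]}\,,\qquad q_j[\theta]:=\tfrac12(\mu+e_j)\tp\Sigma(\mu+e_j)\,.
\end{equation}
We call $\theta$ \emph{standard} if $q_1=\dots=q_d$, that is, if $\mu=-\Theta(\Sigma_{jj})_j/2-\ones/d$. Dividing $\mathfrak h_\theta$ by the common mass \eqref{eq:mass} then gives the usual density $\lambda_\Gamma$. The other parameters describe margins with unequal scales.

\subsection{Replacing the Normalization Constant}

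Fix a finite $\beta\in[1,p]$, and set
\[
w[x]:=\frac{\rho_\beta[x]}{\rho_p[x]}\in[1,\bar w]\,,\qquad\bar w:=N^{1/\beta-1/p}\,.
\]
By \eqref{eq:angular}, weighting with $w$ turns the law of $z$ for $\rho_p$ into that for $\rho_\beta$; compare to \citet[Equation~(5)]{FD18}. For finite $p$, one may take $\beta=p$ and $w=1$.

Let $g$ and $R$ be the gradient and the Hessian of $y\mapsto\log\rho_\beta[e^y]$. They are explicit. Define the probability vectors $\sigma\in\R^N$ and $g^{(k)}\in\R^d$ by $\sigma_k:=(Wx)_k^\beta/\rho_\beta[x]^\beta$ and $g^{(k)}_j:=W_{kj}x_j/(Wx)_k$. Differentiation gives
\begin{equation}\label{eq:gR}
g=\sum_k\sigma_kg^{(k)}\,,\quad R=\diag[g]-gg\tp+M\,,\quad M:=(\beta-1)\sum_k\sigma_k(g^{(k)}-g)(g^{(k)}-g)\tp.
\end{equation}
The law of total covariance yields
\begin{equation}\label{eq:M}
0\preceq M\preceq(\beta-1)\bigl(\diag[g]-gg\tp\bigr)\,.
\end{equation}
For the $\ell_p$-norms, $g_j=x_j^\beta/\|x\|_\beta^\beta$, and the upper bound is an equality. Our loss is
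\begin{equation}\label{eq:loss}
\loss[\theta,x]:=\tfrac12y\tp\Theta y-\mu\tp y-\tfrac12\log\det\Theta+\tfrac12(\mu+g)\tp\Theta^{-1}(\mu+g)+\tfrac12\tr[\Theta^{-1}R]\,.
\end{equation}

\begin{theorem}[Convex and proper loss]\label{thm:loss}
\emph{(i)} For every $x$, the function $\theta\mapsto\loss[\theta,x]$ is strictly convex on $\cP$.

\emph{(ii)} Let $x\sim P_\theta$ and $\pi_j:=\E[wg_j]/\E[w]$. For every $\theta'\in\cP$,
\[
\frac{\E\bigl[w\,(\loss[\theta',x]-\loss[\theta,x])\bigr]}{\E[w]}\ \geq\ \KL_{\mathrm c}[\theta,\theta']:=\sum_{j=1}^d\pi_j\KL[Q_{\theta,j},Q_{\theta',j}]\,,
\]
and the right-hand side is positive unless $\theta'=\theta$.

\emph{(iii)} For standard $\theta$, it holds that $\loss[\theta,x]=-\log\lambda_\Gamma[x]-\frac14\sum_{i,j}\Gamma_{ij}M_{ij}$ up to a term that does not depend on $\theta$.
\end{theorem}

\noindent
Part~(iii) gives \eqref{eq:intro}. The divergence $\KL_{\mathrm c}$ in Part~(ii) compares the two models given that a particular coordinate is extreme, and it averages over that coordinate.

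\subsection{Estimators}

\begin{definition}[Basic estimator]\label{def:basic}
For data $x^1,\dots,x^n$ and a model $\cM\subset\cP$, let
\[
\widehat\theta\in\argmin_{\theta\in\cM}\sum\nolimits_{i=1}^nw[x^i]\,\loss[\theta,x^i]\,.
\]
\end{definition}

\noindent
If $\mu$ is unrestricted, it can be eliminated. Take all sample moments with weights proportional to $w[x^i]$. Let $\bar z,\bar g$ be the sample means of $z,g$, let $\widehat S$ be the sample covariance of $z$, and let $\widehat K$ be the sample covariance of $g$ plus the sample mean of $R$. The optimal $\mu$ is $\Theta\bar z-\bar g$, and inserting it leaves the case $\gamma=0$ of the following program.

\begin{definition}[Regularized estimator]\label{def:reg}
For $\gamma\geq0$, let
\[
\widehat\Theta_\gamma\in\argmin_{\Theta\succ0\text{ on }\cH}\Bigl\{\tr[\Theta\widehat S]-\log\det\Theta+\tr[\Theta^{-1}\widehat K]+\gamma\sum\nolimits_{i<j}|\Theta_{ij}|\Bigr\}\,.
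\]
\end{definition}

\noindent
This is the Gaussian graphical lasso with one more convex term, which corrects for the selection of extreme events. Once $\widehat S$ and $\widehat K$ are stored, the smooth part and its gradient cost $O(d^3)$ operations. For $\gamma=0$ and invertible $\widehat S$, the optimality condition $\Theta\widehat S\Theta=\Theta+\widehat K$ has the solution
\[
\widehat\Theta_0=\widehat S^{-1/2}\Bigl(\tfrac12I+\bigl(\tfrac14I+\widehat S^{1/2}\widehat K\widehat S^{1/2}\bigr)^{1/2}\Bigr)\widehat S^{-1/2}\,.
\]

\section{Statistical Theory}\label{sec:theory}

Throughout, $x^1,\dots,x^n$ are independent draws from $P_\theta$.

\paragraph*{Efficiency}
A \emph{smooth model} is a $D$-dimensional embedded $C^3$-submanifold $\cM\subset\cP$ that contains $\theta$. It is \emph{standard} if all of its elements are. For example, the \hr\ graphical model on a connected graph is smooth and standard, and $D\geq d-1$ is its number of edges. The \emph{effective rank} of a smooth model is
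\[
k_0:=\inf\frac{\nf{\Sigma^{1/2}\dot\Theta\Sigma^{1/2}}^2}{\no{\Sigma^{1/2}\dot\Theta\Sigma^{1/2}}^2}\ \in[1,d-1]\,,
\]
where the infimum runs over the tangent vectors $(\dot\mu,\dot\Theta)$ at $\theta$ with $\dot\Theta\neq0$. We set $k_0:=1$ if there are none. A single unknown scale factor of the variogram, for instance, has $D=1$ and $k_0=d-1$.

The \emph{inflation factors} $v_1\geq\dots\geq v_D$ of an asymptotically normal estimator are the eigenvalues of the Fisher information times its asymptotic covariance matrix. They all equal one for maximum likelihood. Since $2n\KL[P_\theta,P_{\widehat\theta}]$ converges in law to $\sum_kv_k\chi^2_{1,k}$ with independent chi-square variables, their average is the ratio of the two asymptotic Kullback--Leibler risks.

Our main result is the following.

\begin{theorem}[Efficiency]\label{thm:eff}
In every smooth model, the estimator of Definition~\ref{def:basic} exists with probability tending to one as $n\to\infty$, and $\sqrt n(\widehat\theta-\theta)$ is asymptotically centered normal. Set
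\[
\kappa:=41(\beta-1)\log[d]\log[\beta d^2]\,.
\]
If the model is standard, then
\[
v_k\ \leq\ \bar w\Bigl(1+\frac{\kappa}{2\max\{k,k_0\}}\Bigr)^2\quad\text{for all }k\,,\qquad\text{and}\qquad\frac1D\sum_{k=1}^Dv_k\ \leq\ \bar w\Bigl(1+\frac{\kappa+\kappa^2/4}{\max\{D,k_0\}}\Bigr)\,.
\]
If the model is not standard, the first bound holds with $v_{k+d-1}$ in place of $v_k$ for $1\leq k\leq D-d+1$.
\end{theorem}

\noindent
Neither $\kappa$ nor $\bar w$ depends on the variogram. Balancing the two gives a rate.

\begin{corollary}[Vanishing price]\label{cor:eff}
Consider a smooth standard model with $d\geq3$. Let $\ell:=\log\max\{d,N\}$, suppose that $\ell^6\leq m\leq\max\{D,k_0\}$, and choose $\beta:=\min\{p,m^{1/3}/\ell\}$. Then
\[
\frac1D\sum_{k=1}^Dv_k\ \leq\ 1+C\,\frac{\ell^2}{m^{1/3}}\,.
\]
\end{corollary}

\noindent
In particular, the risk ratio tends to one as $d\to\infty$, uniformly over all connected graphs, all variograms on these graphs, and all $\ell_p$-norms. For the unrestricted variogram, the excess is $O(d^{-2/3}\log^2d)$.

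The standard parameters do not form a convex set in general, but no non-convex program has to be solved to attain these bounds in a graphical model. One can solve the convex program with free $\mu$, replace $\mu$ by its standard value, and take one Newton step for the loss within the standard model. The starting point is $\sqrt n$-consistent by Theorem~\ref{thm:eff}, so the result has the same limit law as $\widehat\theta$ \citep[Section~5.7]{vdV98}.

We now return to the weight functions of \citet{LO23}. Up to parameter-free terms, their objective for one observation is
\begin{equation}\label{eq:sm}
\sum\nolimits_{j=1}^d\Bigl(\varpi_j[y_j]\,(\mu-\Theta y)_j^2+2\,\partial_{y_j}\bigl(\varpi_j[y_j]\,(\mu-\Theta y)_j\bigr)\Bigr)\,,
\end{equation}
where $\varpi_j$ is the squared weight on the logarithmic scale. Their numerical work uses $\varpi_j[t]=t^2$. We call weights $\varpi_j:\R\to[0,\infty)$ \emph{regular} if they vanish at zero but not everywhere, are twice continuously differentiable, and grow at most polynomially together with these derivatives.

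\begin{proposition}[Limits of coordinate-wise weights]\label{prop:sm}
Take the sup-norm and the standard graphical model on the path with $d=3D+1$ nodes. Let $-\Theta_{3l-1,3l}$, $l=1,\dots,D$, be unknown with true value one, and let $-\Theta_{j,j+1}=c>0$ be known on all other edges. For all regular weights, the minimizer of the sample mean of \eqref{eq:sm} over this model has $v_k\geq c/9$ for every $k$.
\end{proposition}

\noindent
This model is generated by a Brownian motion at unevenly spaced sites. As $c$ and $D$ grow, the risk ratio of score matching diverges however the weights are chosen, whereas ours tends to one.

\paragraph*{Finite-sample theory}
Theorem~\ref{thm:eff} lets $n\to\infty$ for each fixed $d$. The next two results hold for finite $n$ and concern the convex programs.

\begin{theorem}[Affine models]\label{thm:finite}
Let $\cM$ be the intersection of $\cP$ with an affine space, of dimension $D$ and with $\theta\in\cM$. Set $D_\beta:=\bigl(\sqrt D+43\beta(\beta-1)\log d\bigr)^2$. For every $\varepsilon\in(0,1/20]$, there is an event $\Omega$ with
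\[
\mathbb P[\Omega^\complement]\ \leq\ \bar w\,\frac{D_\beta+16(1+\beta\Gmax)^2}{n\varepsilon^2}
\]
on which $\widehat\theta$ exists and is unique, and
\[
\E\bigl[\KL_{\mathrm c}[\theta,\widehat\theta]\,;\,\Omega\bigr]\ \leq\ (1+40\varepsilon)\,\bar w\,\frac{D_\beta}{2n}\,.
\]
\end{theorem}

\noindent
For the $\ell_p$-norms and $\beta=\min\{p,\log^2d\}$, the bound is $(1+o(1))D/(2n)$, with $\mathbb P[\Omega]\to1$, as soon as $D\gg\log^{10}d$ and $n\gg D+\Gmax^2\log^4d$. The theorem covers every graphical model with free $\mu$.

\begin{theorem}[Sparse models]\label{thm:sparse}
Let the graph of $\Theta$ have $s_0$ edges and maximal degree $d_0$. Suppose that $\bar w\leq3$, $\delta\in(0,1)$, $n\geq C\log[d/\delta]$, and
\[
C\,\Gmax(1+\beta\Gmax)\sqrt{\frac{\log[d/\delta]}{n}}\ \leq\ \gamma\ \leq\ \frac1{4d_0\no\Theta}\,.
\]
With probability at least $1-\delta$, the estimator of Definition~\ref{def:reg} exists, is unique, and satisfies
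\[
\tr[\Sigma\widehat\Theta_\gamma]-\log\det[\Sigma\widehat\Theta_\gamma]-(d-1)\ \leq\ 8\no\Theta^2\,s_0\gamma^2\,.
\]
\end{theorem}

\noindent
For the $\ell_p$-norms with $\beta=\min\{p,\log d\}$ and bounded $d_0$, $\no\Theta$, and $\Gmax$, the conditions can be met with $n$ of order $\log^3d$. The theorem concerns estimation in Stein's loss and makes no claim about graph recovery.

\section{Discussion}\label{sec:disc}

In large \hr\ Pareto models, the data supply the gradient of the log-normalization constant at a negligible statistical cost. Near-efficient estimation then needs only matrix operations like those for Gaussian models.

Our results assume the exact model with tail index one, and their benchmark is the uncensored likelihood. They do not address estimated marginal transformations or the bias at finite thresholds, which censoring is designed to reduce \citep{WT14}. The numerical constants are also conservative. The proof of Theorem~\ref{thm:eff} shows that $\kappa$ can be replaced by $\E[w\,(\tr[\Sigma M])^2]/(2\E[w])$, which can be estimated from the data at hand.

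\appendix

\section{Further Technical Results}

Fix $\theta\in\cP$. We work with the whitened quantities
\[
\zeta:=\Theta^{1/2}y\,,\qquad a_j:=\Sigma^{1/2}(\mu+e_j)\,,\qquad F[\zeta]:=\log\rho_\beta\bigl[(e^{a_j\tp\zeta})_j\bigr]\,.
\]
The points $a_1,\dots,a_d\in\cH$ are affinely independent, and $|a_i-a_j|^2=\Gamma_{ij}$. Set $\omega:=w/\E[w]$ and $\Eb[f]:=\E[\omega f]$. Since $a_j\tp\zeta=\mu\tp z+z_j$, Display~\eqref{eq:angular} shows that $\zeta$ has a density proportional to $\exp[F[\zeta]-|\zeta|^2/2]$ under $\Eb$. By \eqref{eq:gR},
\begin{equation}\label{eq:F}
\bar a:=\nabla F=\sum_jg_ja_j\,,\qquad\nabla^2F=\sum_jg_j(a_j-\bar a)(a_j-\bar a)\tp+\widetilde M\,,\qquad\widetilde M:=\Sigma^{1/2}M\Sigma^{1/2}\,.
\end{equation}
The sum in $\nabla^2F$ has trace $g\tp\Gamma g/2$. The function $F$ is convex. Its derivatives are polynomials in $\sigma$ and the $g^{(k)}$ and, therefore, bounded. We set $s:=\zeta-\bar a$.

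Every $\theta'\in\cP$ can be written as
\[
\theta'=\bigl(\mu+\Theta^{1/2}b,\ \Theta^{1/2}(I-A)\Theta^{1/2}\bigr)
\]
with $b\in\cH$ and a symmetric $A\prec I$. For an arbitrary direction $h=(A,b)$, define
\begin{align*}
T_h[\zeta]&:=\tfrac12\zeta\tp A\zeta+b\tp\zeta\,,&\eta_h&:=\tfrac12\tr[A\nabla^2F]+\tfrac12\bar a\tp A\bar a+b\tp\bar a\,,\\
u_h&:=A\bar a+b\,,&\psi_h&:=T_h-\tfrac12\tr A-\eta_h\,,\\
m_h&:=\tfrac12\tr[A\widetilde M]\,,&H_h&:=\tfrac12\nf A^2+|u_h|^2+\tr[A\,\nabla^2F\,A]\,.
\end{align*}
Up to a constant, $T_h$ is the log-likelihood ratio of $\theta'$ and $\theta$. We need the quadratic forms
\[
\cI[h]:=\Var_\beta[T_h]\,,\qquad\cJ[h]:=\Eb[H_h]\,,\qquad\cK[h]:=\Eb[\psi_h^2]\,.
\]
The form $\cJ$ is positive definite, and $\cJ[h]\geq\nf A^2/2$.

By affine independence, there is a unique $c_h\in\cH$, linear in $h$, such that $T_h[a_j]-c_h\tp a_j$ does not depend on $j$. Display~\eqref{eq:F} gives
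\begin{equation}\label{eq:eta}
\eta_h=m_h+\sum\nolimits_jg_jT_h[a_j]=m_h+c_h\tp\bar a+\text{const.}
\end{equation}
The derivative of $q_j[\theta']=\frac12(a_j+b)\tp(I-A)^{-1}(a_j+b)$ at $\theta$ in direction $h$ is $T_h[a_j]$. Thus, \emph{$c_h=0$ for every tangent vector of a standard model}.

\subsection{Curvature}

\begin{lemma}[Curvature]\label{lem:curv}
For $A\prec I$, it holds that $\loss[\theta',x]-\loss[\theta,x]=-\psi_h+B_h$ with
\[
2B_h=-\log\det[I-A]-\tr A+u_h\tp(I-A)^{-1}u_h+\tr\bigl[A(I-A)^{-1}A\,\nabla^2F\bigr]\,.
\]
With $\alpha:=\no A$,
\[
B_h\geq\frac{H_h}{2(1+\alpha)}\,,\qquad\frac{\mathrm d}{\mathrm dt}B_{th}\Big|_{t=1}\geq\frac{H_h}{(1+\alpha)^2}\,,\qquad\text{and, if $\alpha<1$,}\quad B_h\leq\frac{H_h}{2(1-\alpha)}\,.
\]
\end{lemma}

\subsection{Information Identity}

\begin{lemma}[Integration by parts]\label{lem:stein}
For smooth $f$ that grow at most polynomially together with their derivatives,
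\begin{equation}\label{eq:stein}
\Eb[sf]=\Eb[\nabla f]\qquad\text{and}\qquad\Eb[\psi_hf]=\Eb\bigl[\tfrac12\tr[A\nabla^2f]+u_h\tp\nabla f\bigr]\,.
\end{equation}
In particular, $\Eb[\psi_h]=0$, $\Eb[\psi_hT_h]=\cJ[h]$, and
\begin{equation}\label{eq:info}
\cI[h]+\cK[h]=2\cJ[h]+\Var_\beta[\eta_h]\,.
\end{equation}
Moreover, $\Eb[ss\tp]\preceq I$, $\Eb[e^{b\tp s}]\leq e^{|b|^2/2}$ for all $b\in\cH$, and
\begin{equation}\label{eq:cov}
\Cov_\beta[\zeta]=I+\Cov_\beta[\bar a]+\Eb[\nabla^2F]\,.
\end{equation}
\end{lemma}

\noindent
For a true likelihood, the three forms would coincide. Identity~\eqref{eq:info} shows that $\eta_h$ controls their discrepancy.

\subsection{Locality}

Given $\zeta$, draw a row $\mathsf k$ from $\sigma$ and then a coordinate $\mathsf j$ from $g^{(\mathsf k)}$, so that $\mathsf j$ has the conditional law $g$. Let $\mathsf j'$ be a conditionally independent copy of $\mathsf j$, and set $\tau:=\tr\widetilde M$.

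\begin{lemma}[Locality]\label{lem:local}
For every $\theta\in\cP$,
\[
\Eb[\Gamma_{\mathsf{jj}'}^2]\leq900\log^2d\,,\qquad\Eb[\tau]\leq6\log d\,,\qquad\Eb[\tau^2]\leq2\kappa\,.
\]
\end{lemma}

\noindent
This lemma is the reason why the variogram does not enter Theorem~\ref{thm:eff}.

\begin{lemma}[Total variance]\label{lem:var}
If $h_1,\dots,h_D$ are $\cJ$-orthonormal, then $\sum_l\Eb[m_{h_l}^2]\leq\kappa$ and $\sum_l\cK[h_l]\leq D_\beta$.
\end{lemma}

\section{Proofs}

We write $\En[f]:=n^{-1}\sum_i\omega[x^i]f[x^i]$, which is unbiased for $\Eb[f]$. The objective of Definition~\ref{def:basic} is a positive multiple of $\En[\loss]$.

\subsection{Proof of Lemma~\ref{lem:curv}}

\begin{proof}
In the whitened coordinates, $\loss[\theta',x]$ equals
\[
-T_h[\zeta]-\tfrac12\log\det[I-A]+\tfrac12(\bar a+b)\tp(I-A)^{-1}(\bar a+b)+\tfrac12\tr\bigl[(I-A)^{-1}\nabla^2F\bigr]
\]
plus a term that does not depend on $h$. The expansion follows from $\bar a+b=(I-A)\bar a+u_h$ and $(I-A)^{-1}=I+A+A(I-A)^{-1}A$.

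Let $a<1$ be an eigenvalue of $A$. For $t\in[0,1]$, we have $(1-ta)^{-1}\geq(1+\alpha)^{-1}$ and, if $\alpha<1$, also $(1-ta)^{-1}\leq(1-\alpha)^{-1}$. The three inequalities then follow term by term from $\nabla^2F\succeq0$ and
\begin{gather*}
-\log[1-a]-a=a^2\int_0^1\frac{t\,\mathrm dt}{1-ta}\,,\qquad\frac{\mathrm d}{\mathrm dt}\bigl(-\log[1-ta]-ta\bigr)\Big|_{t=1}=\frac{a^2}{1-a}\,,\\
\frac{\mathrm d}{\mathrm dt}\frac{t^2}{1-ta}\Big|_{t=1}=\frac1{1-a}+\frac1{(1-a)^2}\,.\qedhere
\end{gather*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stein}}

\begin{proof}
The first identity in \eqref{eq:stein} is integration by parts. For the second, let $\mathcal D:=\frac12\tr[A\nabla^2]+b\tp\nabla$, and let $\varphi$ be the standard normal density on $\cH$. Two integrations by parts give
\[
\int\mathcal D[fe^F]\,\varphi=\int fe^F\,\bigl(T_h-\tfrac12\tr A\bigr)\,\varphi\,.
\]
The claim follows because $\mathcal D[fe^F]=e^F\bigl(\frac12\tr[A\nabla^2f]+u_h\tp\nabla f+f\eta_h\bigr)$.

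The choice $f=1$ gives $\Eb[\psi_h]=0$. For $f=T_h$, we have $\nabla T_h=u_h+As$ and $\Eb[s\tp Au_h]=\Eb[\dv[Au_h]]=\Eb\tr[A\,\nabla^2F\,A]$. Hence, $\Eb[\psi_hT_h]=\cJ[h]$. Expanding $\Var_\beta[\eta_h]=\Var_\beta[T_h-\psi_h]$ yields \eqref{eq:info}.

The first identity in \eqref{eq:stein} also gives $\Eb[s]=0$, $\Eb[ss\tp]=I-\Eb[\nabla^2F]$, and $\Eb[s\bar a\tp]=\Eb[\nabla^2F]$. Since $\zeta=s+\bar a$, this proves \eqref{eq:cov}. Finally, shifting the density by $b$ and using the convexity of $F$, we find
\[
1=\Eb\exp\bigl[b\tp\zeta-\tfrac12|b|^2+F[\zeta-b]-F[\zeta]\bigr]\geq\Eb\exp\bigl[b\tp s-\tfrac12|b|^2\bigr]\,.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
\emph{Step 1: Distant coordinates are rarely large together.}
Let $V:=\int e^F\varphi$, so that $f:=e^F/V$ is the density of $\zeta$ with respect to $\varphi$. Set $t_j:=\rho_\beta[e_j]\,e^{a_j\tp\zeta}/V$. The function $\rho_\beta$ is homogeneous, monotone, and subadditive; in particular, $\partial_j\rho_\beta\leq\rho_\beta[e_j]$. Therefore,
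\[
\max\nolimits_jt_j\leq f\leq\sum\nolimits_jt_j\qquad\text{and}\qquad fg_j\leq t_j\,.
\]
It follows that $c_j:=\int t_j\varphi$ satisfies $\pi_j\leq c_j\leq1$, and $t_j=c_j\exp[a_j\tp\zeta-|a_j|^2/2]$. Define a second probability vector by $g^\circ_j:=t_j/\sum_it_i$. Both $fg_ig_j$ and $fg^\circ_ig^\circ_j$ are at most $\min\{t_i,t_j\}\leq\sqrt{t_it_j}$. Hence,
\begin{equation}\label{eq:pair}
\max\bigl\{\Eb[g_ig_j],\,\Eb[g^\circ_ig^\circ_j]\bigr\}\leq\int\sqrt{t_it_j}\,\varphi\leq e^{-\Gamma_{ij}/8}\,.
\end{equation}
The event $\Gamma_{\mathsf{jj}'}>8t$ thus has probability at most $d^2e^{-t}$. In other words, $\Gamma_{\mathsf{jj}'}/8$ is stochastically smaller than $2\log d+\mathcal E$ with a standard exponential $\mathcal E$. This gives $\Eb[\Gamma_{\mathsf{jj}'}^2]\leq64((2\log d+1)^2+1)\leq900\log^2d$.

\emph{Step 2: The mean of $\tau$.}
Set $a^\circ:=\sum_jg^\circ_ja_j$, $r:=g\tp\Gamma g/2$, and $r^\circ:=(g^\circ)\tp\Gamma g^\circ/2$. Then $\dv\bar a=r+\tau$ and $\dv a^\circ=r^\circ$, so \eqref{eq:stein} gives
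\[
\Eb[(\bar a-a^\circ)\tp s]=\Eb[\tau+r-r^\circ]\,.
\]
On the other hand, $a_j\tp\zeta=\log[t_j/c_j]+|a_j|^2/2$ and $\sum_jg_j|a_j|^2=|\bar a|^2+r$, and likewise for $g^\circ$. These yield the pointwise identity
\[
(\bar a-a^\circ)\tp s=\sum\nolimits_j(g_j-g^\circ_j)\log[t_j/c_j]+\tfrac12(r-r^\circ)-\tfrac12|\bar a-a^\circ|^2\,.
\]
Combining the two displays and dropping non-positive terms, we obtain
\[
\Eb[\tau]\leq\Eb\Bigl[\sum\nolimits_j(g_j-g^\circ_j)\log g^\circ_j\Bigr]+\sum\nolimits_j\pi_j\log[1/c_j]+\tfrac12\Eb[r^\circ]\,.
\]
The first sum is at most the entropy of $g^\circ$, and the second is at most the entropy of $\pi$. Each is, therefore, at most $\log d$. For the last term, the numbers $p_{ij}:=\Eb[g^\circ_ig^\circ_j]$ sum to one, and \eqref{eq:pair} gives $\Eb[r^\circ]\leq4\sum_{ij}p_{ij}\log[1/p_{ij}]\leq8\log d$. Thus, $\Eb[\tau]\leq6\log d$.

\emph{Step 3: The second moment of $\tau$.}
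By \eqref{eq:M},
\begin{equation}\label{eq:tau}
0\leq\tau\leq\tfrac12(\beta-1)\,\Eb[\Gamma_{\mathsf{jj}'}\mid\zeta]\,.
\end{equation}
Set $L:=\log[\beta d^2]$ and $t:=4(\beta-1)L$. We have $\tau^2\leq t\tau+\tau(\tau-t)_+$, and the last term is convex and increasing in $\tau$. Jensen's inequality and Step~1 give
\[
\Eb[\tau(\tau-t)_+]\leq16(\beta-1)^2\,\E\bigl[(2\log d+\mathcal E)(\mathcal E-\log\beta)_+\bigr]=\frac{16(\beta-1)^2(L+2)}\beta\,.
\]
With Step~2 and $d\geq2$, we conclude that
\[
\Eb[\tau^2]\leq(\beta-1)\bigl(24L\log d+16(L+2)\bigr)\leq82(\beta-1)L\log d=2\kappa\,.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}

\begin{proof}
Write $h_l=(A_l,b_l)$. Because $\cJ[h]\geq\nf A^2/2$, every matrix $G$ satisfies
\begin{equation}\label{eq:bessel}
\sum\nolimits_l(\tr[A_lG])^2\leq\sup_{\cJ[h]=1}(\tr[AG])^2\leq2\nf G^2\,.
\end{equation}
Since $\nf{\widetilde M}\leq\tau$, we get $\sum_l\Eb[m_{h_l}^2]\leq\Eb[\tau^2]/2\leq\kappa$. By \eqref{eq:tau} and Lemma~\ref{lem:local}, this sum is also at most $(11(\beta-1)\log d)^2$.

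For the second claim, fix $h$, and let $\partial$ be the derivative in $\zeta$ along $c_h$. Applying \eqref{eq:stein} to $f=c_h\tp\bar a=\partial F$ gives $\Eb[\psi_h\,c_h\tp\bar a]=\Eb[\partial\eta_h]$. Using \eqref{eq:eta} twice, we find
\begin{equation}\label{eq:K}
\cK[h]=\cJ[h]-\Eb[\psi_h\eta_h]=\cJ[h]-\Eb[\psi_hm_h]-\Eb\bigl[\partial m_h+c_h\tp\nabla^2F\,c_h\bigr]\,.
\end{equation}

Let $a^{(k)}:=\sum_jg^{(k)}_ja_j$, $U:=a^{(\mathsf k)}-\bar a$, and $X:=c_h\tp(a_{\mathsf j}-\bar a)$. Then $m_h=\frac12(\beta-1)\Eb[U\tp AU\mid\zeta]$, and \eqref{eq:F} gives $c_h\tp\nabla^2F\,c_h\geq\Eb[X^2\mid\zeta]$. Furthermore,
\[
\partial\sigma_k=\beta\sigma_k\,\Eb[X\mid\zeta,\mathsf k=k]\,,\qquad\partial a^{(k)}=\Eb[(a_{\mathsf j}-a^{(k)})X\mid\zeta,\mathsf k=k]\,.
\]
When differentiating $m_h$, the term with $\partial\bar a$ vanishes because $\Eb[U\mid\zeta]=0$. Hence,
\[
\partial m_h=\tfrac12(\beta-1)\,\Eb\bigl[X\tr[AG]\bigm|\zeta\bigr]\,,\qquad G:=\bigl((\beta-2)U+2(a_{\mathsf j}-\bar a)\bigr)U\tp.
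\]
Completing the square in $X$ yields
\[
-\Eb\bigl[\partial m_h+c_h\tp\nabla^2F\,c_h\bigr]\leq\tfrac1{16}(\beta-1)^2\,\Eb\bigl[(\tr[AG])^2\bigr]\,.
\]
The matrix $G$ does not depend on $h$. Jensen's inequality gives $\Eb|U|^4\leq\Eb|a_{\mathsf j}-\bar a|^4\leq\Eb[\Gamma_{\mathsf{jj}'}^2]$, so $\Eb\nf G^2\leq9\beta^2\cdot900\log^2d$.

Now sum \eqref{eq:K} over $h_1,\dots,h_D$, and use \eqref{eq:bessel} and the Cauchy--Schwarz inequality. With $t^2:=\sum_l\cK[h_l]$,
\[
t^2\leq D+11(\beta-1)\log[d]\,t+\bigl(32\beta(\beta-1)\log d\bigr)^2\,.
\]
This implies $t\leq\sqrt D+43\beta(\beta-1)\log d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}

\begin{proof}
(i) In Lemma~\ref{lem:curv}, $\psi_h$ is linear in $h$, and $B_h>0$ for $h\neq0$. The loss thus lies strictly above its tangent at every base point $\theta\in\cP$.

(ii) Under $Q_{\theta',j}$, the vector $\zeta$ is normal with precision $I-A$ and mean $(I-A)^{-1}(a_j+b)$. Therefore,
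\[
2\KL[Q_{\theta,j},Q_{\theta',j}]=-\log\det[I-A]-\tr A+(Aa_j+b)\tp(I-A)^{-1}(Aa_j+b)\,,
\]
which is positive unless $h=0$. By \eqref{eq:F},
\[
B_h=\sum\nolimits_jg_j\KL[Q_{\theta,j},Q_{\theta',j}]+\tfrac12\tr\bigl[A(I-A)^{-1}A\widetilde M\bigr]\,.
\]
The last term is non-negative, so $\Eb[B_h]\geq\KL_{\mathrm c}[\theta,\theta']$. The claim follows from $\Eb[\psi_h]=0$.

(iii) By \eqref{eq:gR}, the last two terms of \eqref{eq:loss} add up to $\sum_jg_jq_j[\theta]+\frac12\tr[\Sigma M]$. For standard $\theta$, the sum is the common value of the $q_j$. Moreover, $M\ones=0$ implies $\tr[\Sigma M]=-\frac12\sum_{ij}\Gamma_{ij}M_{ij}$. A comparison with \eqref{eq:mass} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Write $\|h\|:=\sqrt{\cJ[h]}$, and let $h_1,\dots,h_D$ be an orthonormal basis for the directions in $\cM$.

\emph{Step 1: The event.}
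Set $\xi^2:=\sum_l(\En[\psi_{h_l}])^2$, so that $|\En[\psi_h]|\leq\xi\|h\|$ for all these directions. Since $\omega\leq\bar w$, Lemma~\ref{lem:var} gives $\E[\xi^2]\leq\bar wD_\beta/n$.

Let $\tilde a:=\bar a-\Eb[\bar a]$, $\tilde b:=\Eb[u_h]$, and $K:=\tilde a\tilde a\tp+\nabla^2F$. Then
\[
H_h=\tfrac12\nf A^2+|\tilde b|^2+2\tilde b\tp A\tilde a+\tr[AKA]\,,
\]
and $\|h\|^2\geq\frac12\nf A^2+|\tilde b|^2$. Consequently, $|\En[H_h]-\|h\|^2|\leq\nu\|h\|^2$ with
\[
\nu:=|\En[1]-1|+\sqrt2\,|\En[\tilde a]|+2\nf{\En[K]-\Eb[K]}\,.
\]
The bounds $|\tilde a|^2\leq\Gmax$ and $\tr\nabla^2F\leq\beta\Gmax/2$ give
\[
\sqrt{\E[\nu^2]}\leq\sqrt{\bar w/n}\,\bigl(1+\sqrt{2\Gmax}+(2+\beta)\Gmax\bigr)\leq4(1+\beta\Gmax)\sqrt{\bar w/n}\,.
\]
By Markov's inequality, $\Omega:=\{\xi\leq\varepsilon,\ \nu\leq\varepsilon\}$ has the stated probability.

\emph{Step 2: Localization.}
On $\Omega$, suppose that the objective at $\theta'\in\cM$ is not larger than at $\theta$. Lemma~\ref{lem:curv} and $\no A\leq\sqrt2\|h\|$ give
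\[
\frac{(1-\varepsilon)\|h\|^2}{2(1+\sqrt2\|h\|)}\leq\En[B_h]\leq\En[\psi_h]\leq\varepsilon\|h\|\,.
\]
Hence, $\|h\|\leq2.5\varepsilon$ and $\no A\leq4\varepsilon$. This ball is a compact subset of $\cM$, so a minimizer exists. It is unique by strict convexity.

\emph{Step 3: The constant.}
Let $h$ belong to $\widehat\theta$. Optimality along the ray $t\mapsto th$ and Lemma~\ref{lem:curv} give $(1-\varepsilon)\|h\|^2/(1+4\varepsilon)^2\leq\En[\psi_h]\leq\xi\|h\|$. Therefore,
\[
\KL_{\mathrm c}[\theta,\widehat\theta]\leq\Eb[B_h]\leq\frac{\|h\|^2}{2(1-4\varepsilon)}\leq\frac{(1+4\varepsilon)^4}{(1-\varepsilon)^2(1-4\varepsilon)}\cdot\frac{\xi^2}2\leq(1+40\varepsilon)\frac{\xi^2}2\,,
\]
where $\Eb$ treats $h$ as fixed. Taking expectations concludes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:eff} and Corollary~\ref{cor:eff}}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
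Choose a $\cJ$-orthonormal basis $h_1,\dots,h_D$ of the tangent space, and identify quadratic forms with their matrices in this basis.

\emph{Step 1: The limit law.}
Apply Steps~1 and~2 of the previous proof to the full space $\cP$. With probability tending to one, all parameters whose objective is not larger than that of $\theta$ lie in an arbitrarily small ball around $\theta$. A submanifold is locally closed, so $\widehat\theta$ exists with probability tending to one and is consistent.

The objective is a linear combination, with smooth coefficients, of finitely many sample means of square-integrable statistics. Its expected gradient in $\cP$ vanishes at $\theta$. In a chart with the derivatives $h_1,\dots,h_D$ at $\theta$, its limiting Hessian is, therefore, the matrix of $\cJ$, which is the identity. A Taylor expansion of the optimality condition and the central limit theorem give asymptotic normality with the covariance matrix
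\[
\bigl(\Eb[\omega\,\psi_{h_k}\psi_{h_l}]\bigr)_{k,l}\preceq\frac{\bar w}{\E[w]}\,\cK\,.
\]

\emph{Step 2: Reduction to $\eta$.}
Since $w\geq1$, the Fisher information satisfies
\[
\Var[T_h]\leq\E\bigl[w\,(T_h-\Eb[T_h])^2\bigr]=\E[w]\,\cI[h]\,.
\]
The eigenvalues of a product of two positive semi-definite matrices are monotone in each factor. Thus, $v_k\leq\bar w\,\mathrm s_k[\cI^{1/2}\cK^{1/2}]^2$, where $\mathrm s_k$ denotes the $k$th largest singular value. The inequality of \citet{BK90} states that $2\,\mathrm s_k[XY\tp]\leq\mathrm s_k[X\tp X+Y\tp Y]$ for all square matrices $X,Y$ of equal size. Together with \eqref{eq:info}, it yields
\[
v_k\leq\bar w\,\bigl(\tfrac12\,\mathrm s_k[\cI+\cK]\bigr)^2=\bar w\,(1+\nu_k/2)^2\,,
\]
where $\nu_1\geq\dots\geq\nu_D\geq0$ are the eigenvalues of the form $\Var_\beta[\eta_h]$.

\emph{Step 3: The eigenvalues.}
In a standard model, $c_h=0$, so \eqref{eq:eta} gives $\Var_\beta[\eta_h]\leq\Eb[m_h^2]$. Lemma~\ref{lem:var} shows that $\sum_k\nu_k\leq\kappa$. Moreover,
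\[
\Eb[m_h^2]\leq\tfrac14\no A^2\,\Eb[\tau^2]\leq\frac{\kappa\nf A^2}{2k_0}\leq\frac\kappa{k_0}\,\cJ[h]\,.
\]
Hence, $\nu_k\leq\kappa/\max\{k,k_0\}$ and $D^{-1}\sum_k\nu_k\leq\kappa/\max\{D,k_0\}$. The first claimed bound is immediate, and the second follows from $(1+\nu_k/2)^2\leq1+\nu_k(1+\kappa/4)$.

In a general model, the same estimates hold on the subspace $\{c_h=0\}$, whose codimension is at most $d-1$. The Courant--Fischer theorem then gives $\nu_{k+d-1}\leq\kappa/\max\{k,k_0\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
Set $t:=\ell^2/m^{1/3}\leq1$. Since $m\leq d^2$, we have $1\leq\beta\leq d$ and $\kappa\leq123\,m^{1/3}\ell$. Thus, $(\kappa+\kappa^2/4)/m\leq Ct$. Either $\beta=p$ and $\bar w=1$, or $\bar w\leq e^{\ell/\beta}=e^t\leq1+2t$. Now apply Theorem~\ref{thm:eff}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sm}}

\begin{proof}
On a path, the vectors $e_j-e_{j+1}$ are $\Sigma$-orthogonal, and $\Gamma_{j,j+1}=-1/\Theta_{j,j+1}$. Hence, $\Gamma$ is additive along the path. The vector $\mu=-(e_1+e_d)/2$ gives $q_j=\Gamma_{1d}/8$ for all $j$, so it is the standard one throughout the model. Set $\Delta_l:=y_{3l-1}-y_{3l}=\alpha_l\tp\zeta$, where the vectors $\alpha_l:=a_{3l-1}-a_{3l}$ are orthonormal.

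\emph{Step 1: A variance formula.}
For a density $e^{-V}$ and a vector field $U$, let $\mathcal A[U]:=U\tp\nabla V-\dv U$ and $U':=(U\tp\nabla)U$. Differentiation shows that $U\tp\nabla\mathcal A[U]=U\tp\nabla^2V\,U+\tr[(\nabla U)^2]+\mathcal A[U']$. If $U$ and $U'$ produce no boundary terms, then $\E[f\mathcal A[U]]=\E[U\tp\nabla f]$ and $\E[\mathcal A[U']]=0$. This gives the classical identity
\begin{equation}\label{eq:bochner}
\E[\mathcal A[U]^2]=\E\bigl[U\tp\nabla^2V\,U+\tr[(\nabla U)^2]\bigr]\,.
\end{equation}

\emph{Step 2: Information and moments.}
A change $t\in\R^D$ of the parameters corresponds to $b=0$ and $A=-\sum_lt_l\alpha_l\alpha_l\tp$, so $\nf A=|t|$. Take $U=A\zeta$ under $\Eb$. By \eqref{eq:cov}, $e:=\Eb|A\zeta|^2\geq|t|^2$. We have $\Eb[T_h\mathcal A[U]]=e$, and \eqref{eq:bochner} gives $\Eb[\mathcal A[U]^2]\leq e+|t|^2\leq2e$. The Cauchy--Schwarz inequality yields $\Var_\beta[T_h]\geq|t|^2/2$.

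Next, $|\alpha_l\tp a_j|=|\Gamma_{3l,j}-\Gamma_{3l-1,j}|/2=1/2$ for all $j$. With $\zeta=s+\bar a$ and $\Eb[ss\tp]\preceq I$, we get $\Eb[\Delta_l^2]\leq9/4$. Let $\beta\to\infty$, so that $\omega\to1$ uniformly. Under $P_\theta$, the Fisher information is then at least $I/2$, and $\E[\Delta_l^2]\leq9/4$.

\emph{Step 3: Score matching.}
We now work with $y$ on $\{\max_jy_j>0\}$, where $\nabla^2V=\Theta$. Half the derivative of \eqref{eq:sm} in the $l$th parameter is $\mathcal A[U_l]$ with
\[
U_l:=\Delta_l\bigl(\varpi_{3l-1}[y_{3l-1}]\,e_{3l-1}-\varpi_{3l}[y_{3l}]\,e_{3l}\bigr)\,.
\]
Half the expected Hessian is diagonal, with the positive entries
\[
J_l=\E[(\varpi_{3l-1}+\varpi_{3l})\Delta_l^2]\leq\bigl(\tfrac92\,\E|U_l|^2\bigr)^{1/2}\,.
\]
Let $U:=\sum_lt_lU_l$. The $j$th components of $U$ and $U'$ vanish at $y_j=0$, and each section of the domain in direction $j$ is $\R$ or $(0,\infty)$. Thus, \eqref{eq:bochner} applies. The trace in it is a sum of squares and of the terms $2t_l^2\varpi_{3l-1}\varpi_{3l}\geq0$. Each endpoint of an unknown edge is joined by an edge of weight $c$ to a node at which $U$ vanishes, so $U\tp\Theta U\geq c|U|^2$. Therefore, $\E[\mathcal A[U]^2]\geq c\sum_lt_l^2\,\E|U_l|^2$.

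The objective is quadratic in the parameters, so its minimizer is asymptotically normal with the sandwich covariance. That covariance is at least $c\diag[\E|U_l|^2/J_l^2]\succeq(2c/9)I$. Step~2 now gives $v_k\geq c/9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

\begin{proof}
\emph{Step 1: The effective noise.}
Set $G:=\widehat S-\Sigma-\Sigma\widehat K\Sigma$. Fix $i<j$, and let $\alpha:=(a_i-a_j)/\sqrt{\Gamma_{ij}}$, a unit vector. In terms of the weighted sample moments,
\[
\frac{(e_i-e_j)\tp G(e_i-e_j)}{\Gamma_{ij}}=\widehat{\Var}[\alpha\tp\zeta]-1-\widehat{\Var}[\alpha\tp\bar a]-\frac{\En[\alpha\tp\nabla^2F\,\alpha]}{\En[1]}\,.
\]
The population version vanishes by \eqref{eq:cov}. Let $X$ and $X'$ be $\alpha\tp\zeta$ and $\alpha\tp\bar a$, centered under $\Eb$. We have $|X'|\leq\sqrt{\Gmax}$, $0\leq\alpha\tp\nabla^2F\,\alpha\leq\beta\Gmax/2$, and $1/3\leq\omega\leq3$. By Lemma~\ref{lem:stein}, $X=\alpha\tp s+X'$ has a sub-Gaussian norm of at most $C(1+\sqrt{\Gmax})$ under $P_\theta$.

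Apply Bernstein's inequality to $\En$ of $1$, $X$, $X^2$, $X'$, $X'^2$, and $\alpha\tp\nabla^2F\,\alpha$, and take a union bound over the pairs. With probability at least $1-\delta$, we get $\En[1]\geq1/2$ and
\[
\max_{i<j}\bigl|(e_i-e_j)\tp G(e_i-e_j)\bigr|\leq C\,\Gmax(1+\beta\Gmax)\sqrt{\log[d/\delta]/n}\leq\gamma\,.
\]

\emph{Step 2: The oracle inequality.}
Let $\Phi$ be the objective of Definition~\ref{def:reg}. For a candidate $\Theta'=\Theta^{1/2}(I-A)\Theta^{1/2}$, set $\Delta:=\Theta'-\Theta$. Its Stein loss is $L:=-\tr A-\log\det[I-A]$. Since $\Delta=-\sum_{i<j}\Delta_{ij}(e_i-e_j)(e_i-e_j)\tp$, Step~1 gives $|\tr[\Delta G]|\leq\gamma\sum_{i<j}|\Delta_{ij}|$. The convexity of $\Theta'\mapsto\tr[\Theta'^{-1}\widehat K]$ then yields
\[
\Phi[\Theta']-\Phi[\Theta]\geq L+\tr[\Delta G]+\gamma\sum\nolimits_{i<j}\bigl(|\Theta'_{ij}|-|\Theta_{ij}|\bigr)\geq L-\gamma\tr[U\Delta]\,,
\]
where the symmetric matrix $U$ contains the signs of $\Delta_{ij}$ on the edges of the true graph and zeros elsewhere.

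Set $B:=2\gamma\,\Theta^{1/2}U\Theta^{1/2}$. Then $\no B\leq2\gamma d_0\no\Theta\leq1/2$ and $\nf B^2\leq8\no\Theta^2s_0\gamma^2$. The inequality $\tr X-\log\det X\geq d-1$ for $X=(I-B)^{1/2}(I-A)(I-B)^{1/2}$ gives
\[
2\gamma\tr[U\Delta]=-\tr[BA]\leq L-\tr B-\log\det[I-B]\leq L+\nf B^2\,.
\]
Hence, $2(\Phi[\Theta']-\Phi[\Theta])\geq L-8\no\Theta^2s_0\gamma^2$. The sublevel sets of $L$ are compact, so a minimizer exists. It is unique by strict convexity, and it satisfies the stated bound.
\end{proof}

\end{document}
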